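# On Stability of Optimal Decisions in Multistage Stochastic Programs with Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the optimal decisions of a multistage stochastic program converge when the underlying process is replaced by a nonanticipative approximation at $L^1$-distance $\delta$. We assume compact decision sets and supports, complete recourse, and Lipschitz continuous costs, constraints, and conditional distributions, but no growth condition. For almost every deterministic linear shift of the costs, the optimal decision is unique and the mean error at stage $t$ is $O(\delta^{2^{-t}})$. The halving of the exponent cannot be avoided in general. For every $t\ge4$ we construct a linear program with random technology matrices and a sequence of scenario trees whose error at stage $t$ eventually exceeds $\delta^{14\cdot2^{-t}}$, for almost every shift in a cube. The best generic exponent valid for all such programs is asymptotic to $a\,2^{-t}$ for a constant $a\in[1,14]$.

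*AMS subject classification:* 90C15, 90C31

*Key words:* stochastic programming, multistage, stability, optimal decisions, error bounds, generic properties

## Introduction

Solving a multistage stochastic program on a scenario tree produces an optimal value and a decision at every node. The accuracy of the value is well understood. Heitsch, Römisch, and Strugarek (2006) bounded its error by an $L^p$-distance and a distance of filtrations, and Pflug and Pichler (2012) bounded it by the nested distance. Küchler (2008) showed that an $L^p$-distance suffices if the approximation is nonanticipative and the original process has Lipschitz continuous conditional distributions. His method of *calm modifications* was developed further by Jiang and Chen (2018).

Less is known about the decisions. Fiedler and Römisch (1995) proved upper semicontinuity of the solution sets in a weak topology, and Heitsch and Römisch (2011) studied the stability of sets of approximate solutions. Rates for exact solutions are usually derived from a growth condition on the objective, see Römisch (2003). In the multistage case this route is taken by Yang, Chen, and Xu (2025), who verify the condition for strongly convex costs. For a linear program, even a unique optimal decision may converge more slowly than any power of the approximation error, see Example A.2.

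The approximations of Küchler (2008) are adapted to the original process, so the two optimal decisions can be compared scenario by scenario. His Proposition 3.3 shows that an optimal decision, although discontinuous in general, causes nearly the same expected costs when it is evaluated along the approximation. We ask whether, *for typical costs, the decisions themselves are close, and how this depends on the stage*. By typical we mean that a deterministic linear term $\langle c,x\rangle$ is added to the objective and a Lebesgue null set of vectors $c$ is discarded.

In finite dimensions it is classical that almost every such shift makes the minimizer of a convex function unique, cf. Drusvyatskiy and Lewis (2011). Alexandrov's theorem adds quadratic growth and thus a square root rate. Here, however, finitely many parameters have to control decisions in an infinite-dimensional space.

We show in Theorem 1 that they do, with the exponent $2^{-t}$ at stage $t$. This holds for compact, Lipschitz continuous programs with complete recourse, convex or not, with bounds that do not depend on the distribution. Theorem 2 turns this into a stability result, both for nonanticipative approximations of a process with Lipschitz continuous conditional distributions and for the couplings underlying the nested distance. To our knowledge, no published result gives a rate for the optimal decisions of all stages in this generality without a growth assumption.

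The exponent arises from taking one square root per stage, and one may suspect that this is wasteful. Similar exponents occur in the error bounds of Sturm (2000) for linear matrix inequalities, where they reflect degeneracy. Our main result, Theorem 3, shows that here they persist for almost every $c$ in a cube: *the exponent cannot be improved by more than a factor of $14$, even for linear programs*. In particular, the square root rate can fail generically from the fourth stage on. Corollary 5.1 concludes that the best exponent is asymptotically halved by each further stage. The construction uses random technology matrices, and we do not determine the exact constant.

**Notation and Conventions.** Bold letters stand for random variables, and $\xi^t=(\xi_1,\dots,\xi_t)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The Pompeiu-Hausdorff distance $\mathbb d$ and the Kantorovich distance $W$ refer to $\|\cdot\|$. The letter $C$ denotes constants that may change from line to line. In Sections 1–3 they depend only on the numbers $m,T,D,L,B$ introduced below and, under Assumption 3.1, on $K$.

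## 1 Problem Formulation

Let $\Xi_1,\dots,\Xi_T\subset\mathbb R^s$ be compact, where $\Xi_1$ is a singleton. All data processes take values in $\Xi_1\times\dots\times\Xi_T$. We are given nonempty compact sets $X_t\subset[-D,D]^m$, costs $\varphi_t:X_t\times\Xi_t\to\mathbb R$, and mappings $M_t:X_{t-1}\times\Xi_t\rightrightarrows X_t$, where $X_0\triangleq\{0\}$. The following is assumed throughout.

**Assumption 1.1.** *The values of $M_t$ are nonempty and closed. There is a constant $L\ge1$ such that, on the respective domains,*

$$\mathbb d\big(M_t(x,\xi),M_t(\hat x,\hat\xi)\big)\le L\big(\|x-\hat x\|+\|\xi-\hat\xi\|\big),\qquad |\varphi_t(x,\xi)-\varphi_t(\hat x,\hat\xi)|\le L\big(\|x-\hat x\|+\|\xi-\hat\xi\|\big).$$

The program is called *linear* if the sets $X_t$ are polytopes and

$$\varphi_t(x_t,\xi_t)=\langle b_t(\xi_t),x_t\rangle,\qquad M_t(x_{t-1},\xi_t)=\{x_t\in X_t:\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\},$$

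where $b_t$, $h_t$, and the technology matrices $A_{t,1}$ are affine in $\xi_t$. Assumption 1.1 then follows from complete recourse, i.e., from nonemptiness of the sets $M_t(x_{t-1},\xi_t)$. Indeed, a set-valued mapping with polyhedral graph is Lipschitz continuous on its domain, see Example 9.35 of Rockafellar and Wets (1998). This is the bounded case of the model of Küchler (2008).

For a process $\boldsymbol\xi$, let $\Xi^t$ be the support of $\boldsymbol\xi^t$ and $\mathcal F_t\triangleq\sigma(\boldsymbol\xi^t)$. Let $P_t(\xi^t)$ be the conditional distribution of $\boldsymbol\xi_{t+1}$ given $\boldsymbol\xi^t=\xi^t$. We use a version that is concentrated on $\{z:(\xi^t,z)\in\Xi^{t+1}\}$ for every $\xi^t\in\Xi^t$. A filtration $\mathcal G$ is *admissible* for $\boldsymbol\xi$ if $\boldsymbol\xi$ is adapted to it and $P_t(\boldsymbol\xi^t)$ is also the conditional distribution of $\boldsymbol\xi_{t+1}$ given $\mathcal G_t$.

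We denote by $\mathcal S(\boldsymbol\xi,\mathcal G)$ the set of $\mathcal G$-adapted decisions $\boldsymbol x$ with $\boldsymbol x_t\in M_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)$ a.s. for all $t$, where $\boldsymbol x_0=0$. We put $\mathcal S(\boldsymbol\xi)\triangleq\mathcal S(\boldsymbol\xi,\mathcal F)$. For a *cost shift* $c=(c_1,\dots,c_T)\in\mathbb R^{mT}$ we consider

$$v(\boldsymbol\xi,c)\triangleq\inf_{\boldsymbol x\in\mathcal S(\boldsymbol\xi)}J_c(\boldsymbol x,\boldsymbol\xi),\qquad J_c(\boldsymbol x,\boldsymbol\xi)\triangleq\mathbb E\sum_{t=1}^T\big(\varphi_t(\boldsymbol x_t,\boldsymbol\xi_t)+\langle c_t,\boldsymbol x_t\rangle\big).\tag{1}$$

The *gap* of a decision is $R(\boldsymbol x)\triangleq J_c(\boldsymbol x,\boldsymbol\xi)-v(\boldsymbol\xi,c)$.

We recall the dynamic programming equations. Starting from $U_T\triangleq0$, put

$$\begin{aligned}Q_t(\xi^t,x_t)&\triangleq\varphi_t(x_t,\xi_t)+\langle c_t,x_t\rangle+U_t(\xi^t,x_t),\\ V_t(\xi^t,x_{t-1})&\triangleq\min\{Q_t(\xi^t,x_t):\ x_t\in M_t(x_{t-1},\xi_t)\},\\ U_{t-1}(\xi^{t-1},x_{t-1})&\triangleq\int V_t\big((\xi^{t-1},z),x_{t-1}\big)\,P_{t-1}(\xi^{t-1})(dz).\end{aligned}\tag{2}$$

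By backward induction, these functions are Borel measurable in the first argument and uniformly Lipschitz continuous in the second. Measurable selection of minimizers (Theorem 14.37 of Rockafellar and Wets, 1998) provides Borel mappings $x_t^*:\Xi^t\to X_t$ such that, for every $\xi^t\in\Xi^t$, the point $x_t^*(\xi^t)$ attains the minimum in (2) for $x_{t-1}=x^*_{t-1}(\xi^{t-1})$. We write $\boldsymbol x_t^*\triangleq x_t^*(\boldsymbol\xi^t)$.

If $\mathcal G$ is admissible and $\boldsymbol x\in\mathcal S(\boldsymbol\xi,\mathcal G)$, then $\mathbb E\,U_t(\boldsymbol\xi^t,\boldsymbol x_t)=\mathbb E\,V_{t+1}(\boldsymbol\xi^{t+1},\boldsymbol x_t)$ for $t<T$. Hence

$$J_c(\boldsymbol x,\boldsymbol\xi)=V_1(\xi_1,0)+\sum_{t=1}^T\mathbb E\big[Q_t(\boldsymbol\xi^t,\boldsymbol x_t)-V_t(\boldsymbol\xi^t,\boldsymbol x_{t-1})\big].\tag{3}$$

Thus $v(\boldsymbol\xi,c)=V_1(\xi_1,0)$, the decision $\boldsymbol x^*$ is optimal, and $R\ge0$ on $\mathcal S(\boldsymbol\xi,\mathcal G)$ for every admissible $\mathcal G$.

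The next lemma is the calm modification of Küchler (2008), started at an arbitrary stage.

**Lemma 1.2.** *Let $\boldsymbol\xi,\boldsymbol\xi'$ be $\mathcal G$-adapted, $\boldsymbol x\in\mathcal S(\boldsymbol\xi',\mathcal G)$, and $1\le t\le T$. There is $\bar{\boldsymbol x}\in\mathcal S(\boldsymbol\xi,\mathcal G)$ with $\bar{\boldsymbol x}_i=\boldsymbol x_i^*$ for $i<t$ and*

$$\|\bar{\boldsymbol x}_i-\boldsymbol x_i\|\le C\big(\|\boldsymbol x^*_{t-1}-\boldsymbol x_{t-1}\|+\|\boldsymbol\xi-\boldsymbol\xi'\|\big)\quad\text{for }i\ge t.$$

*Proof.* For $i\ge t$, select measurably a point $\bar{\boldsymbol x}_i$ of $M_i(\bar{\boldsymbol x}_{i-1},\boldsymbol\xi_i)$ nearest to $\boldsymbol x_i$. Then $\|\bar{\boldsymbol x}_i-\boldsymbol x_i\|\le L(\|\bar{\boldsymbol x}_{i-1}-\boldsymbol x_{i-1}\|+\|\boldsymbol\xi_i-\boldsymbol\xi_i'\|)$, and the claim follows by recursion. □

## 2 Regular Costs

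In this section $\boldsymbol\xi$ is arbitrary and $\mathcal G$ is admissible for it. The function $v(c)\triangleq v(\boldsymbol\xi,c)$ is an infimum of affine functions with slopes in $[-D,D]^{mT}$. It is therefore concave and Lipschitz continuous.

**Definition 2.1.** *Let $\kappa\ge1$. A shift $c$ is $\kappa$-regular for $\boldsymbol\xi$ if there is $g\in\mathbb R^{mT}$ with*

$$v(c+h)\ge v(c)+\langle g,h\rangle-\kappa|h|^2\quad\text{for all }h\in\mathbb R^{mT}.\tag{4}$$

For $\boldsymbol x\in\mathcal S(\boldsymbol\xi,\mathcal G)$ we have $v(c+h)\le v(c)+R(\boldsymbol x)+\langle\mathbb E\boldsymbol x,h\rangle$. Comparing this with (4) for $h=(g-\mathbb E\boldsymbol x)/(2\kappa)$ gives $|g-\mathbb E\boldsymbol x|^2\le4\kappa R(\boldsymbol x)$. In particular, $g=\mathbb E\boldsymbol x^*$. Thus $g$ is a supergradient of $v$ at $c$ with $\|g\|\le D$, and

$$|\mathbb E\boldsymbol x-\mathbb E\boldsymbol x^*|\le2\sqrt{\kappa R(\boldsymbol x)}.\tag{5}$$

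Most shifts are regular. We prove this by the classical contact set argument, cf. Lemma A.3 of Crandall, Ishii, and Lions (1992), which yields a bound that is uniform in $\boldsymbol\xi$.

**Proposition 2.2.** *Let $B>0$. The shifts in $[-B,B]^{mT}$ that are not $\kappa$-regular occupy at most the fraction $mTD/(2\kappa B)$ of this cube. In particular, almost every $c\in\mathbb R^{mT}$ is $\kappa$-regular for some $\kappa$.*

*Proof.* We may assume $D<2\kappa B$. The set $\mathcal C$ of $\kappa$-regular shifts in the cube is closed. Let $c,c'\in\mathcal C$ have the associated vectors $g,g'$. Then

$$v(c')+\langle g',h\rangle-\kappa|h|^2\le v(c'+h)\le v(c)+\langle g,c'+h-c\rangle.$$

We choose $h=(g'-g)/(2\kappa)$ and add the corresponding inequality with $c$ and $c'$ interchanged. This gives $\langle g-g',c-c'\rangle\le-|g-g'|^2/(2\kappa)$. Hence $\Psi(c)\triangleq c+g/(2\kappa)$ is nonexpansive on $\mathcal C$ in the Euclidean norm and does not increase volume.

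Now let $\|y\|\le B-D/(2\kappa)$. A minimizer $c$ of $v+\kappa|\cdot-y|^2$ on $\mathbb R^{mT}$ satisfies (4) with $g=2\kappa(y-c)$. Since $\|g\|\le D$, we obtain $c\in\mathcal C$ and $\Psi(c)=y$. The volume of $\mathcal C$ is thus at least $(2B-D/\kappa)^{mT}$, and Bernoulli's inequality gives the claim. □

Estimate (5) controls only the mean of a decision. At the first stage at which $\boldsymbol x$ departs from $\boldsymbol x^*$, it can be localized to arbitrary events.

**Proposition 2.3.** *Let $c$ be $\kappa$-regular and let $\boldsymbol x\in\mathcal S(\boldsymbol\xi,\mathcal G)$ satisfy $\boldsymbol x_i=\boldsymbol x_i^*$ for $i<t$. Then $\mathbb E\|\boldsymbol x_t-\boldsymbol x_t^*\|\le4m\sqrt{\kappa R(\boldsymbol x)}$.*

*Proof.* For $A\in\mathcal G_t$, the decision $\boldsymbol x^A\triangleq\mathbb 1_A\boldsymbol x+\mathbb 1_{\Omega\setminus A}\boldsymbol x^*$ belongs to $\mathcal S(\boldsymbol\xi,\mathcal G)$. The gaps of $\boldsymbol x^A$ and $\boldsymbol x^{\Omega\setminus A}$ are nonnegative and add up to $R(\boldsymbol x)$. Applying (5) to $\boldsymbol x^A$, we get

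$$\big|\mathbb E[\mathbb 1_A(\boldsymbol x_t-\boldsymbol x_t^*)]\big|\le2\sqrt{\kappa R(\boldsymbol x)}.$$

We use this for the $2m$ events on which a given coordinate of $\boldsymbol x_t-\boldsymbol x_t^*$ is positive or negative, respectively, and sum up. □

**Theorem 1.** *Suppose Assumption 1.1 holds and let $c$ be $\kappa$-regular for $\boldsymbol\xi$, with $\|c\|\le B$. Then the optimal decision is a.s. unique. For every admissible $\mathcal G$ and every $\boldsymbol x\in\mathcal S(\boldsymbol\xi,\mathcal G)$,*

$$\mathbb E\|\boldsymbol x_t-\boldsymbol x_t^*\|\le C\kappa\,R(\boldsymbol x)^{2^{-t}},\qquad t=1,\dots,T.\tag{6}$$

*Proof.* Put $e_t\triangleq\sum_{i\le t}\mathbb E\|\boldsymbol x_i-\boldsymbol x_i^*\|$, so that $e_0=0$. Lemma 1.2 with $\boldsymbol\xi'=\boldsymbol\xi$ yields a decision $\bar{\boldsymbol x}$ that agrees with $\boldsymbol x^*$ before stage $t$ and satisfies $\mathbb E\|\bar{\boldsymbol x}-\boldsymbol x\|\le Ce_{t-1}$. Hence $R(\bar{\boldsymbol x})\le R(\boldsymbol x)+Ce_{t-1}$. By Proposition 2.3 and $e_{t-1}\le2DT$,

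$$e_t\le Ce_{t-1}+4m\sqrt{\kappa R(\bar{\boldsymbol x})}\le C\sqrt{\kappa\big(R(\boldsymbol x)+e_{t-1}\big)}.\tag{7}$$

Since $R(\boldsymbol x)\le C$ and $\kappa\ge1$, induction gives $e_t\le C\kappa R(\boldsymbol x)^{2^{-t}}$. The case $R(\boldsymbol x)=0$ shows uniqueness. □

## 3 Approximations

We use the bounded forms of Assumption 2.6 and Definition 3.1 of Küchler (2008).

**Assumption 3.1.** *There is $K\ge0$ with $W(P_t(\xi^t),P_t(\hat\xi^t))\le K\|\xi^t-\hat\xi^t\|$ for all $t<T$ and all $\xi^t,\hat\xi^t\in\Xi^t$.*

Since $\Xi^{t+1}$ is closed, a continuous version of $P_t$ automatically has the support property required in Section 1.

**Definition 3.2.** *An approximation of $\boldsymbol\xi$ is an $\mathcal F$-adapted process with values in $\Xi^T$. It is a tree approximation if it takes finitely many values.*

**Theorem 2.** *Suppose Assumption 1.1 holds and let $c$ be $\kappa$-regular for $\boldsymbol\xi$, with $\|c\|\le B$. Let $\tilde{\boldsymbol\xi}$ satisfy one of the following conditions.*

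*(a) It is an approximation of $\boldsymbol\xi$, and $\boldsymbol\xi$ fulfills Assumption 3.1.*

*(b) The filtration generated by $(\boldsymbol\xi,\tilde{\boldsymbol\xi})$ is admissible for both processes.*

*Put $\delta\triangleq\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$. Then every $\tilde{\boldsymbol x}\in\mathcal S(\tilde{\boldsymbol\xi})$ with $J_c(\tilde{\boldsymbol x},\tilde{\boldsymbol\xi})\le v(\tilde{\boldsymbol\xi},c)+\varepsilon$ satisfies*

$$\mathbb E\|\tilde{\boldsymbol x}_t-\boldsymbol x_t^*\|\le C\kappa\,(\delta+\varepsilon)^{2^{-t}},\qquad t=1,\dots,T.\tag{8}$$

*In case (a), we also have $\mathbb E\|x_t^*(\tilde{\boldsymbol\xi}^t)-x_t^*(\boldsymbol\xi^t)\|\le C\kappa\,\delta^{2^{-t}}$.*

*Proof.* Let $\mathcal G$ be the joint filtration, which is admissible for $\boldsymbol\xi$ in both cases. For any $\tilde{\boldsymbol x}\in\mathcal S(\tilde{\boldsymbol\xi})$, Lemma 1.2 with $t=1$ gives $\bar{\boldsymbol x}\in\mathcal S(\boldsymbol\xi,\mathcal G)$ with

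$$\mathbb E\|\bar{\boldsymbol x}-\tilde{\boldsymbol x}\|\le\min\{2D,C\delta\},\qquad J_c(\bar{\boldsymbol x},\boldsymbol\xi)\le J_c(\tilde{\boldsymbol x},\tilde{\boldsymbol\xi})+C\delta.\tag{9}$$

Next we verify

$$v(\tilde{\boldsymbol\xi},c)\le v(\boldsymbol\xi,c)+C\delta.\tag{10}$$

This is the value estimate of Küchler (2008) in case (a) and of Pflug and Pichler (2012) in case (b). We include the short argument for the present setting. In case (b), it follows from (9) with the two processes interchanged, since $\mathcal G$ is admissible for $\tilde{\boldsymbol\xi}$.

In case (a), backward induction in (2) shows that $U_t$ and $V_t$ are Lipschitz continuous in $\xi^t$ with constant $C$. The decision $\hat{\boldsymbol x}_t\triangleq x_t^*(\tilde{\boldsymbol\xi}^t)$ belongs to $\mathcal S(\tilde{\boldsymbol\xi})$ and attains the minima in (2) along $\tilde{\boldsymbol\xi}$. Therefore

$$J_c(\hat{\boldsymbol x},\tilde{\boldsymbol\xi})-v(\boldsymbol\xi,c)=\sum_{t=1}^{T-1}\mathbb E\big[V_{t+1}(\tilde{\boldsymbol\xi}^{t+1},\hat{\boldsymbol x}_t)-U_t(\tilde{\boldsymbol\xi}^t,\hat{\boldsymbol x}_t)\big].$$

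Replacing $\tilde{\boldsymbol\xi}$ by $\boldsymbol\xi$ in the first arguments changes the sum by at most $C\delta$. After this replacement each term vanishes, because $\hat{\boldsymbol x}_t$ is $\mathcal F_t$-measurable. Thus $J_c(\hat{\boldsymbol x},\tilde{\boldsymbol\xi})\le v(\boldsymbol\xi,c)+C\delta$, which proves (10).

For the decision $\tilde{\boldsymbol x}$ of the theorem, (9) and (10) give $R(\bar{\boldsymbol x})\le\varepsilon+C\delta$. Now (8) follows from (6) and (9). The last assertion follows in the same way, with $\hat{\boldsymbol x}$ in place of $\tilde{\boldsymbol x}$. □

**Remark 3.3.** Condition (b) says that the coupling of the two processes is bicausal. The infimum of $\delta$ over such couplings is the nested distance. In both cases, regularity is required only for the original process, so a single null set of shifts serves all approximations. By (5), the *means* of the optimal decisions converge at the rate $\sqrt\delta$ at every stage.

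## 4 Amplification

We now construct a program in which a small change at the second stage is amplified at every later stage, for all small shifts of the costs. It is assembled from two elementary convex problems.

Let $N\in\mathbb N$ and $\ell>0$ with $N\ell\le1$. We define

$$\psi_1(y)=\psi_{-1}(y)\triangleq\frac1{2N}\sum_{i=-N}^{N-1}\big|y-(i+\tfrac12)\ell\big|,\qquad\psi_0(y)\triangleq\tfrac12\psi_1(y-\tfrac\ell2)+\tfrac12\psi_1(y+\tfrac\ell2).$$

For integers $|p|\le N$, the function $\psi_1$ has slope $p/N$ on $[(p-\frac12)\ell,(p+\frac12)\ell]$. For $|p|<N$, it follows that $\partial\psi_0(p\ell)=[(p-\frac12)/N,(p+\frac12)/N]$.

**Lemma 4.1.** *Let $|\gamma|,|\gamma'|\le\frac18$. There are $\theta\in\{-1,0,1\}$ and $\zeta\in[-\frac23,\frac23]$ such that*

$$F(\eta,u,y_{-1},y_0,y_1)\triangleq\gamma u+\tfrac14|1+\theta u|+\tfrac14\sum_{\beta=-1}^1\Big(\gamma'y_\beta+\psi_\beta(y_\beta)+2\big|u+\beta\eta-y_\beta/N\big|\Big)$$

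*attains its minimum over $\mathbb R^5$ at every point with*

$$|\eta|\le\frac{\ell}{2N},\qquad y_\beta=-N\ell\gamma'+\zeta\ell+\beta N\eta,\qquad u=\frac{y_0}N.$$

*These points lie in $[-1,1]^5$.*

*Proof.* Write an integer nearest to $-3N\gamma'-4\gamma$ as $3p+\theta$, with $p\in\mathbb Z$ and $\theta\in\{-1,0,1\}$. Put $\zeta\triangleq p+N\gamma'$ and $\tau\triangleq-(3\zeta+\theta+4\gamma)$. Then $|\tau|\le\frac12$, whence $|\zeta|\le\frac23$ and $|p|\le N/8+2/3<N$. At the stated points we have $y_0=p\ell$ and $|y_{\pm1}-p\ell|\le\ell/2$, so they lie in the cube.

We exhibit a vanishing subgradient of the convex function $F$. For $\psi_{\pm1}$ we take the subgradient $p/N$, and for $\psi_0$ we take $(p+\tau)/N$. The three terms $2|\cdot|$ are evaluated at zero. For them we take $g_{\pm1}\triangleq\zeta$ and $g_0\triangleq\zeta+\tau$, which lie in $[-2,2]$. The components of the resulting subgradient of $4F$ with respect to $y_{\pm1}$, $y_0$, $u$, and $\eta$ are

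$$\gamma'+\frac{p-\zeta}N,\qquad\gamma'+\frac{p+\tau-g_0}N,\qquad4\gamma+\theta+3\zeta+\tau,\qquad g_1-g_{-1}.$$

All of them are zero. □

The output $y_1$ thus reacts to the input $\eta$ with gain $N$. Since $F$ is also minimal with respect to $\eta$, it does not disturb the decisions that produce the input.

However, $y_1$ contains the drift $-N\ell\gamma'$. This drift depends on the shift and is much larger than the amplified signal, so it would push $y_1$ out of the input window of a second amplifier. The next lemma allows an *earlier* decision to reproduce it.

**Lemma 4.2.** *Let $|\gamma|,|\gamma'|\le\frac18$, $0<r\le1$, and $q(y)\triangleq\frac12\int_{-1}^1|y-b|\,db$. Then*

$$H(z,z')\triangleq\gamma z+\tfrac14\big(\gamma'z'+q(z')+|z+rz'|\big)$$

*attains its minimum over $\mathbb R^2$ at a point of $[-1,1]^2$ with $z=r\gamma'-4r^2\gamma$.*

*Proof.* Take $z'=-\gamma'+4r\gamma$ and $z=-rz'$. Then $|z'|<1$ and $q'(z')=z'$. With the subgradient $-4\gamma$ of $|\cdot|$ at zero, both components of the subgradient of $H$ vanish. □

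The error $4r^2\gamma$ is again a drift, now caused by the cost of $z$ itself. It can be reproduced one stage earlier still, and each repetition squares the error. The later an amplifier is placed, the larger the gain it can therefore be given.

We fix $n\ge3$. From now on, $C$ depends only on $n$ unless stated otherwise. Put

$$\pi_n\triangleq\prod_{i=1}^{n-2}(2-2^{-i}).$$

Since $\prod_{i\ge1}(1-2^{-i})\ge\frac{315}{1024}\big(1-\sum_{i\ge5}2^{-i}\big)>\frac27$, we have $\pi_n>2^n/14$.

For a *scale* $\nu\in(0,\frac14]$ we put $\ell_n\triangleq\nu^{2^{n-2}}$ and, for $j=n,\dots,3$,

$$N_j\triangleq\Big\lfloor\tfrac14\ell_j^{\,2^{2-j}-1}\Big\rfloor,\qquad\ell_{j-1}\triangleq\frac{\ell_j}{4N_j},\qquad r_{j,i}\triangleq\tfrac14(4N_j\ell_j)^{2^{j-i}}\quad(2\le i\le j).$$

Inductively $\ell_j\le\ell_n\le\nu^2$, so the number inside the floor is at least $1/(4\nu)\ge1$. Rounding thus loses at most a factor $2$, and $\ell_{j-1}\le2\ell_j^{\,2-2^{2-j}}$. Moreover, $4N_j\ell_j\le\ell_j^{\,2^{2-j}}\le\nu$. We obtain

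$$r_{j,j}=N_j\ell_j,\qquad r_{j,i-1}=4r_{j,i}^2,\qquad r_{j,2}\le\ell_j/4,\tag{11}$$

$$1/N_j\le8\nu,\qquad r_{j,i}\le\nu,\qquad\ell_2\le C\ell_n^{\pi_n}.\tag{12}$$

Let $\psi_\beta^j$ denote $\psi_\beta$ with the parameters $N_j,\ell_j$.

Given $\nu$, a vector $\theta=(\theta_3,\dots,\theta_n)\in\{-1,0,1\}^{n-2}$, and $\rho\in\{0,1\}$, we define an auxiliary problem. Let $\boldsymbol\beta_3,\dots,\boldsymbol\beta_n$ be independent and uniform on $\{-1,0,1,2\}$. At stage $i=2,\dots,n$, after observing $\boldsymbol\beta_3,\dots,\boldsymbol\beta_i$, one chooses

$$w_i=(u_i,z_{2,i},\dots,z_{n,i})\in[-1,1]^n.$$

We abbreviate $\eta_j\triangleq\sum_{i=2}^jz_{j,i}$ and $\Gamma_i\triangleq\{\boldsymbol\beta_3=\dots=\boldsymbol\beta_i=1\}$, with $\Gamma_2\triangleq\Omega$. The problem is

$$\text{minimize}\quad\mathbb E\big[\langle\gamma,\boldsymbol w\rangle+\Phi(\boldsymbol w)\big]\quad\text{subject to}\quad z_{2,2}=\rho\ell_2,\tag{13}$$

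where $\Phi\triangleq\sum_{i=3}^n\mathbb 1_{\Gamma_{i-1}}\Phi_i$ and

$$\Phi_i(w)\triangleq\tfrac14|1+\theta_iu_{i-1}|+\begin{cases}\psi^i_{\boldsymbol\beta_i}(z_{i,i})+2\,|u_{i-1}+\boldsymbol\beta_i\eta_{i-1}-z_{i,i}/N_i|&\text{if }\boldsymbol\beta_i\ne2,\\[4pt]\sum_{j=i}^n\big(q(z_{j,i})+|z_{j,i-1}+r_{j,i}z_{j,i}|\big)&\text{if }\boldsymbol\beta_i=2.\end{cases}$$

**Proposition 4.3.** *For every $\nu\in(0,\frac14]$ and every $\gamma\in\mathbb R^{n(n-1)}$ with $\|\gamma\|\le\frac18$, there is a vector $\theta$ with the following property. The problems (13) for $\rho=0$ and $\rho=1$ have optimal solutions whose components $z_{n,n}$ differ by $4^{2-n}\ell_n$ on $\Gamma_n$.*

*Proof.* Problem (13) lives on a finite tree, in which $\Gamma_{i-1}$ is a node of probability $4^{3-i}$ with four equally likely successors. Let $\gamma_{j,i}$ be the coefficient of $z_{j,i}$ in $\langle\gamma,w\rangle$. Up to a constant, the objective equals

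$$\sum_{i=3}^n4^{3-i}\Big(F_i+\sum_{j=i}^nH_{j,i}\Big)+\text{a linear function of the remaining variables},\tag{14}$$

with the following blocks.

- The block $F_i$ is the function of Lemma 4.1 with the parameters $N_i,\ell_i,\theta_i$. Its arguments $\eta$ and $u$ are the values of $\eta_{i-1}$ and $u_{i-1}$ on $\Gamma_{i-1}$. Its argument $y_\beta$ is the value of $z_{i,i}$ on $\Gamma_{i-1}\cap\{\boldsymbol\beta_i=\beta\}$.
- The block $H_{j,i}$ is the function of Lemma 4.2 with $r=r_{j,i}$. Its arguments are the values of $z_{j,i-1}$ on $\Gamma_{i-1}$ and of $z_{j,i}$ on $\Gamma_{i-1}\cap\{\boldsymbol\beta_i=2\}$.

In both cases, the two cost coefficients are those of the respective variables in $\langle\gamma,w\rangle$. Apart from its occurrence in an input $\eta$, every node variable belongs to at most one block. We show that all terms of (14) can be minimized simultaneously.

The remaining variables are chosen to minimize the linear term. The arguments of each $H_{j,i}$ are chosen by Lemma 4.2. Due to (11), this gives $z_{j,i-1}=r_{j,i}\gamma_{j,i}-r_{j,i-1}\gamma_{j,i-1}$ on $\Gamma_{i-1}$. Hence

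$$\sum_{i=2}^{j-1}z_{j,i}=N_j\ell_j\gamma_{j,j}-r_{j,2}\gamma_{j,2}\quad\text{on }\Gamma_{j-1}.\tag{15}$$

Let $\theta_j$ and $\zeta_j$ be the numbers that Lemma 4.1 provides for $F_j$. They do not depend on $\rho$. We treat $F_3,\dots,F_n$ in this order and show that $|\eta_j|\le2\ell_j$ on $\Gamma_j$. This holds for $\eta_2=\rho\ell_2$. If $|\eta_{j-1}|\le2\ell_{j-1}=\ell_j/(2N_j)$, then Lemma 4.1 gives a global minimizer of $F_j$ with this input and with

$$z_{j,j}=-N_j\ell_j\gamma_{j,j}+\zeta_j\ell_j+N_j\eta_{j-1}\quad\text{on }\Gamma_j.$$

Adding (15) cancels the drift:

$$\eta_j=N_j\eta_{j-1}+\zeta_j\ell_j-r_{j,2}\gamma_{j,2}\quad\text{on }\Gamma_j.\tag{16}$$

Thus $|\eta_j|\le(\frac12+\frac23+\frac1{32})\ell_j\le2\ell_j$, and the induction continues. The resulting decision is feasible and minimizes every term of (14), so it is optimal.

Neither (15) nor the last two terms in (16) depend on $\rho$. Passing from $\rho=0$ to $\rho=1$ therefore changes both $\eta_n$ and $z_{n,n}$ on $\Gamma_n$ by $\ell_2N_3\cdots N_n=4^{2-n}\ell_n$. □

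## 5 Sharpness

It remains to place infinitely many scales in one linear program whose conditional distributions are Lipschitz continuous. This gives our main result.

**Theorem 3.** *Let $n\ge3$ and $T=n+1$. There exist a linear program with random technology matrices satisfying Assumption 1.1, a process $\boldsymbol\xi$ satisfying Assumption 3.1, and tree approximations $\boldsymbol\xi^{(k)}$ with $0<\delta_k\triangleq\mathbb E\|\boldsymbol\xi-\boldsymbol\xi^{(k)}\|\to0$, such that the following holds.*

*For almost every $c\in[-1,1]^{mT}$, the optimal decisions $\boldsymbol x^*$ for $\boldsymbol\xi$ and $\boldsymbol x^{(k)}$ for $\boldsymbol\xi^{(k)}$ are unique, and*

$$\lim_{k\to\infty}\delta_k^{-\alpha}\;\mathbb E\|\boldsymbol x_n^{(k)}-\boldsymbol x_n^*\|=\infty\qquad\text{for every }\alpha>1/\pi_n.$$

*In particular, this holds for $\alpha=14\cdot2^{-n}$.*

*Proof.* *Step 1: The program.* By definition, $\Phi$ is a nonnegative mixture of functions $|\langle a,w\rangle-b|$ with $\|a\|\le1$ and $|b|\le1$. Its total weight is at most $\Lambda\triangleq3n^2$. Assigning the unused weight to $(a,b)=0$, we can write

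$$\Phi(w)=\Lambda\int|\langle a,w\rangle-b|\;\mu_{\nu,\theta,\beta}(da,db)$$

with a probability measure $\mu_{\nu,\theta,\beta}$ that does not depend on $\rho$. Define $\mu_{0,\theta,\beta}$ by replacing the numbers $1/N_i$ and $r_{j,i}$ and the break points of the functions $\psi^i_\beta$ by zero. By (11) and (12),

$$W(\mu_{\nu,\theta,\beta},\mu_{0,\theta,\beta})\le8\nu.\tag{17}$$

Let $\boldsymbol\nu$, $\boldsymbol\theta$, $\boldsymbol\rho$, $\boldsymbol\beta$, and signs $\boldsymbol\sigma_3,\dots,\boldsymbol\sigma_T\in\{-1,1\}$ be independent. We take $\mathbb P[\boldsymbol\nu=2^{-k}]=\frac1{k(k-1)}$ for $k\ge2$, and the other variables uniform on their ranges. Conditionally on all of them, let $(\boldsymbol a,\boldsymbol b)$ have the distribution $\mu_{\boldsymbol\nu,\boldsymbol\theta,\boldsymbol\beta}$. The stages are as follows.

- At stage $1$, we put $\boldsymbol\xi_1=0$ and $X_1=\{0\}$.
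- At stage $2$, one observes $\boldsymbol\xi_2\triangleq(\boldsymbol\nu,\boldsymbol\theta,\boldsymbol\rho\,\ell_2(\boldsymbol\nu))$. One chooses $x_2=w_2\in[-1,1]^n$ such that $z_{2,2}$ equals the last coordinate of $\boldsymbol\xi_2$.
- At stage $i=3,\dots,n$, one observes $\boldsymbol\xi_i\triangleq(\boldsymbol\beta_i,\boldsymbol\sigma_i)$. One chooses $x_i=(w_i,x_i')\in[-1,1]^{n(i-1)}$ subject to $x_i'=\boldsymbol\sigma_ix_{i-1}$. Thus $x_n=\boldsymbol Ow$, where $\boldsymbol O$ is a signed permutation matrix determined by $\boldsymbol\sigma_3,\dots,\boldsymbol\sigma_n$.
- At stage $T$, one observes $\boldsymbol\xi_T=(\boldsymbol a',\boldsymbol b')\triangleq\boldsymbol\sigma_T(\boldsymbol O\boldsymbol a,\boldsymbol b)$. One chooses $x_T=(x^+,x^-)\in[0,n^2]^2$ subject to $x^+-x^-=\langle\boldsymbol a',x_n\rangle-\boldsymbol b'$.

The only nonzero cost is $\varphi_T\triangleq(8\Lambda+1)(x^++x^-)$. After padding with coordinates fixed at zero, all stages have the same dimensions. This is a linear program with complete recourse.

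To verify Assumption 3.1, note that $P_t$ is constant for $t<n$. Consider two histories in $\Xi^n$. If they differ in $\theta$, $\beta$, or $\sigma$, their distance is at least $1$, while the distance of the conditional distributions is at most $2$. Otherwise the conditional distributions differ only through the scales $\nu,\nu'\in\{0\}\cup\{2^{-k}:k\ge2\}$. If $\nu\ne\nu'$, then (17) bounds their distance by $8(\nu+\nu')\le24|\nu-\nu'|$. Hence Assumption 3.1 holds with $K=24$.

*Step 2: Reduction to (13).* Let $\|c\|\le1$, and let $c^\pm$ and $c^w$ be the components of $c$ belonging to $x^\pm$ and $w$. The shifted costs of $x^\pm$ are positive. It is thus optimal to choose them as the positive and negative parts of $\boldsymbol\sigma_T(\langle\boldsymbol a,\boldsymbol w\rangle-\boldsymbol b)$. Averaging over $\boldsymbol\sigma_T$ and $(\boldsymbol a,\boldsymbol b)$, we find that the expected cost of the last stage is $\lambda\,\mathbb E\,\Phi(\boldsymbol w)$, where

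$$\lambda\triangleq\frac{8\Lambda+1+(c^++c^-)/2}{\Lambda}\ge8.$$

The copies $\boldsymbol x_i'=\boldsymbol\sigma_i\boldsymbol x_{i-1}$ have mean zero, so the shifts of their costs contribute nothing. The objective therefore equals

$$\lambda\,\mathbb E\big[\langle\gamma,\boldsymbol w\rangle+\Phi(\boldsymbol w)\big],\qquad\text{where }\gamma\triangleq c^w/\lambda\ \text{ satisfies }\ \|\gamma\|\le\tfrac18.$$

The signs do not enter $\Phi$ and are independent of $(\boldsymbol\xi_2,\boldsymbol\beta)$. Conditioning on them shows that nothing is gained by letting $\boldsymbol w$ depend on them. An optimal decision is thus obtained by solving (13) separately for each of the countably many values of $\boldsymbol\xi_2$. This argument does not use the probabilities of these values.

*Step 3: The perturbation.* From now on, $\ell_2$ and $\ell_n$ refer to the scale $2^{-k}$. Let $\tilde{\boldsymbol\xi}^{(k)}$ arise from $\boldsymbol\xi$ by setting the last coordinate of $\boldsymbol\xi_2$ to zero on $\{\boldsymbol\nu=2^{-k}\}$. The later stages do not depend on $\boldsymbol\rho$, so only the probabilities of the second-stage values change. Hence $\tilde{\boldsymbol\xi}^{(k)}$ is an approximation of $\boldsymbol\xi$, it satisfies Assumption 3.1 with $K=24$, and Step 2 applies to it. Moreover, $\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}^{(k)}\|\le\ell_2$.

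By Lemma A.1, there is a tree approximation $\boldsymbol\xi^{(k)}$ of $\tilde{\boldsymbol\xi}^{(k)}$ with $\mathbb E\|\tilde{\boldsymbol\xi}^{(k)}-\boldsymbol\xi^{(k)}\|\le\ell_2^{\,2^n}$. It is also a tree approximation of $\boldsymbol\xi$. Since $\boldsymbol\xi$ has infinite support, (12) gives

$$0<\delta_k\le2\ell_2\le C\ell_n^{\pi_n}.\tag{18}$$

*Step 4: The error.* By Proposition 2.2 and Theorem 1, for almost every $c\in[-1,1]^{mT}$ the processes $\boldsymbol\xi$, $\tilde{\boldsymbol\xi}^{(k)}$, and $\boldsymbol\xi^{(k)}$, $k\ge2$, all have unique optimal decisions $\boldsymbol x^*$, $\tilde{\boldsymbol x}^{(k)}$, and $\boldsymbol x^{(k)}$. The bound in Proposition 2.2 does not depend on the process. The Borel-Cantelli lemma therefore shows that almost every $c$ in the cube is $k^2$-regular for $\tilde{\boldsymbol\xi}^{(k)}$ for all large $k$. We fix a shift with both properties.

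Let $\theta$ be the vector that Proposition 4.3 provides for $\gamma$ and $\nu=2^{-k}$. By Step 2 and uniqueness, $\boldsymbol x_n^*$ and $\tilde{\boldsymbol x}_n^{(k)}$ differ by at least $4^{2-n}\ell_n$ on the event

$$\{\boldsymbol\nu=2^{-k},\ \boldsymbol\theta=\theta,\ \boldsymbol\rho=1\}\cap\Gamma_n.$$

This event has probability at least $12^{2-n}/(2k^2)$. On the other hand, Theorem 2, applied to $\tilde{\boldsymbol\xi}^{(k)}$ and its approximation $\boldsymbol\xi^{(k)}$, gives $\mathbb E\|\boldsymbol x_n^{(k)}-\tilde{\boldsymbol x}_n^{(k)}\|\le Ck^2\ell_2$ for large $k$. Consequently,

$$\mathbb E\|\boldsymbol x_n^{(k)}-\boldsymbol x_n^*\|\ge\frac{48^{2-n}}{2k^2}\,\ell_n-Ck^2\ell_n^{\pi_n}.$$

Since $\ell_n$ decays exponentially in $k$ and $\pi_n\ge\frac32$, the first term dominates. For $\alpha\pi_n>1$, the assertion now follows from (18). □

To summarize, let $\alpha_t$ be the supremum of all $\alpha\in(0,1]$ with the following property. For every linear program with $T\ge t$ satisfying Assumption 1.1, every process satisfying Assumption 3.1, and almost every $c$, there is a constant $C'$ such that

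$$\sum_{i\le t}\mathbb E\|\tilde{\boldsymbol x}_i-\boldsymbol x_i^*\|\le C'\big(\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\big)^\alpha$$

for all tree approximations $\tilde{\boldsymbol\xi}$ and all their optimal decisions $\tilde{\boldsymbol x}$.

**Corollary 5.1.** *The sequence $2^t\alpha_t$ is nondecreasing and lies in $[1,14]$. In particular, it converges, and $\alpha_{t+1}/\alpha_t\to\frac12$.*

*Proof.* The lower bound follows from Proposition 2.2 and Theorem 2. The upper bound is trivial for $t\le3$ and follows from Theorem 3 otherwise.

Suppose that $\alpha$ has the above property at stage $t$. Consider a program with $T\ge t+1$ and a regular shift for which the estimate holds. The modification $\bar{\boldsymbol x}$ from (9) then satisfies $R(\bar{\boldsymbol x})=O(\delta)$ and $\sum_{i\le t}\mathbb E\|\bar{\boldsymbol x}_i-\boldsymbol x_i^*\|=O(\delta^\alpha)$. By (7) and (9), the exponent $\alpha/2$ has the property at stage $t+1$. Hence $\alpha_{t+1}\ge\alpha_t/2$. □

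**Remark 5.2.** A larger exponent in (6) would carry over to (8), so Theorem 3 limits the generic error bound as well. Since $1/\pi_4=8/21<1/2$, quadratic growth in $L^1$ can fail for almost every shift in a cube in a linear program with five stages. The pairs $(\boldsymbol\xi,\tilde{\boldsymbol\xi}^{(k)})$ satisfy condition (b) of Theorem 2, so the same limitation applies to bicausal couplings.

The limit in Corollary 5.1 remains undetermined. Theorem 3 makes no statement about narrower classes, such as programs with deterministic technology matrices or processes with smooth densities.

## Appendix

The proof of Theorem 3 used the following fact about stagewise quantization.

**Lemma A.1.** *Under Assumption 3.1, there are tree approximations $\tilde{\boldsymbol\xi}$ for which $\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$ is arbitrarily small.*

*Proof.* Let $\varepsilon>0$ and $\tilde{\boldsymbol\xi}_1\triangleq\boldsymbol\xi_1$. Suppose that $\tilde{\boldsymbol\xi}^t$ is adapted and takes finitely many values in $\Xi^t$. For each value $\xi^t$, choose a finite $\varepsilon$-net $Z(\xi^t)$ in the support of $P_t(\xi^t)$. Then $\{\xi^t\}\times Z(\xi^t)\subset\Xi^{t+1}$.

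Let $\tilde{\boldsymbol\xi}_{t+1}$ be a point of $Z(\tilde{\boldsymbol\xi}^t)$ nearest to $\boldsymbol\xi_{t+1}$, with ties broken in a fixed order. The function $\operatorname{dist}(\cdot,Z(\xi^t))$ is $1$-Lipschitz, and its integral with respect to $P_t(\xi^t)$ is at most $\varepsilon$. Therefore

$$\mathbb E\|\boldsymbol\xi_{t+1}-\tilde{\boldsymbol\xi}_{t+1}\|\le\varepsilon+K\,\mathbb E\|\boldsymbol\xi^t-\tilde{\boldsymbol\xi}^t\|.$$

By recursion, the total error is $O(\varepsilon)$. □

The last example shows that a null set of shifts has to be excluded, and that uniqueness cannot replace regularity in Theorem 2.

**Example A.2.** Let $T=2$, $X_1=\{0\}$, $M_2\equiv[0,1]$, $\varphi_1=0$, and $\varphi_2(x_2,\xi_2)=\xi_2x_2$. Let $\boldsymbol\xi_2$ be symmetric, with $\mathbb P[|\boldsymbol\xi_2|\le h]=1/(1-\log h)$ for $0<h\le1$. Assumptions 1.1 and 3.1 hold, and for $c=0$ the unique optimal decision is $\boldsymbol x_2^*=\mathbb 1_{\{\boldsymbol\xi_2<0\}}$.

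Define an approximation by $\tilde{\boldsymbol\xi}_2\triangleq|\boldsymbol\xi_2|$ on $\{|\boldsymbol\xi_2|\le h\}$ and $\tilde{\boldsymbol\xi}_2\triangleq\boldsymbol\xi_2$ elsewhere. Then $\delta\le2h$, whereas its optimal decision satisfies

$$\mathbb E|\tilde{\boldsymbol x}_2-\boldsymbol x_2^*|=\frac1{2(1-\log h)}.$$

Letting $h\to0$ shows that no Hölder estimate holds at $c=0$.

## References

Crandall, M., H. Ishii, and P.-L. Lions (1992): "User's guide to viscosity solutions of second order partial differential equations," *Bulletin of the American Mathematical Society*, 27(1), 1–67.

Drusvyatskiy, D., and A. Lewis (2011): "Generic nondegeneracy in convex optimization," *Proceedings of the American Mathematical Society*, 139(7), 2519–2527.

Fiedler, O., and W. Römisch (1995): "Stability in multistage stochastic programming," *Annals of Operations Research*, 56, 79–93.

Heitsch, H., and W. Römisch (2011): "Stability and scenario trees for multistage stochastic programs," in *Stochastic Programming: The State of the Art*, ed. by G. Infanger, pp. 139–164. Springer, New York.

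Heitsch, H., W. Römisch, and C. Strugarek (2006): "Stability of multistage stochastic programs," *SIAM Journal on Optimization*, 17(2), 511–525.

Jiang, J., and Z. Chen (2018): "Quantitative stability of multistage stochastic programs via calm modifications," *Operations Research Letters*, 46(5), 543–547.

Küchler, C. (2008): "On stability of multistage stochastic programs," *SIAM Journal on Optimization*, 19(2), 952–968.

Pflug, G., and A. Pichler (2012): "A distance for multistage stochastic optimization models," *SIAM Journal on Optimization*, 22(1), 1–23.

Rockafellar, R., and R. J.-B. Wets (1998): *Variational Analysis*. Springer, Berlin.

Römisch, W. (2003): "Stability of stochastic programming problems," in *Stochastic Programming*, ed. by A. Ruszczyński and A. Shapiro, pp. 483–554. Elsevier, Amsterdam.

Sturm, J. (2000): "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, 10(4), 1228–1248.

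Yang, Z., Z. Chen, and H. Xu (2025): "Stability analysis of an integrated multistage stochastic programming and Markov decision process problem," arXiv:2509.22194.
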